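\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{The Memory Cost of Safe Remote Monitoring\\ for Shallow ReLU Networks in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the collaborative inference scheme of Zhang et al., a small on-device monitor must raise an alarm whenever a large model signals an adverse event. We determine the memory this takes when the large model is a ReLU network with one hidden layer, the input is uniform on the unit sphere of $\R^d$, and the budget is polynomial in $d$. Suppose that the hidden weights are bounded and that the output weights from the $j$-th onward have absolute sum at most $j^{1-\alpha}$, where $\alpha\ge1$. With $nd$ bits, $n\ge1$, and a false negative rate $\delta$ below a small constant, the best decision margin has exact order $n^{1/2-\alpha}\sqrt{\min\{d,\log(1/\delta)\}/d}$. Without false negatives, the worst-case guarantee of truncation can therefore be improved by a factor of order $\sqrt n$, and no further. The lower bound holds for monitors of any architecture, even if they may raise false alarms on most inputs, and Gaussian random networks attain it. As a by-product, for $d^{-O(1)}\le\epsilon\le1$, some $d$-dimensional subspace of $\ell_1$ needs $\Omega(d/\epsilon^2)$ coordinates to embed with distortion $1+\epsilon$. In this range, this removes the logarithmic losses from the best previous lower bound and matches the known upper bound.
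\end{abstract}

\section{Introduction}
An edge device that cannot store a trained model can still decide when a server should be consulted. Zhang, Soh, Feng, Zhou and Li~\cite{zhang} formalize this idea by writing a target $f$ as $u-s\sigma(v)$. The simple function $u$ runs on the device, and the positive correction $s\sigma(v)$ is computed on the server once $u$ crosses a threshold. Since $u\ge f$, no adverse event is missed.

Their monitor is obtained by truncation. For $f=\sum_i a_i\phi_i$ they keep $n$ terms and add the offset $t(n)=\|\sum_{i>n}a_i\phi_i\|_\infty$. For bounded features and coefficients of order $i^{-\alpha}$ with $\alpha>1$, this offset can be of order $n^{1-\alpha}$. Inputs that lie this far below the threshold may trigger false alarms.

A monitor has much more freedom than truncation uses. It need not be a subnetwork, or a network at all. It need not even approximate $f$, because all it has to know is one reasonably large set of inputs on which it can stay silent. Lower bounds for approximation therefore do not answer the following question: \textit{How many bits does a device need in order to stay silent on a noticeable fraction of its inputs, while missing few or no adverse events?}

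We answer this for ReLU networks with one hidden layer and uniform inputs on the unit sphere of $\R^d$. In the list below, $d$ is large and all sizes are at most a fixed power of $d$. Constants depend only on that power and on $\alpha$.
\begin{enumerate}
\item Optimal margin: let $\delta$ be the permitted false negative rate, at most a small constant, and let $L=\min\{d,\log(1/\delta)\}$. Under the decay condition of Assumption~\ref{ass}, the best margin with $nd$ bits is $\Theta(n^{1/2-\alpha}\sqrt{L/d})$. The order is the same for every permitted false positive rate between $\delta$ and $1-e^{-cL}$ (Prop~\ref{prop:tradeoff}).
\item Random networks are incompressible: take $N$ neurons with Gaussian weights, and a suitable threshold that is crossed on an exponentially small fraction of inputs. With probability $0.99$, a monitor with $cNd$ bits and no false negatives must call the server on all but an $e^{-cd}$ fraction of inputs (Prop~\ref{prop:random}).
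\item Optimal width: a matching lower bound holds for the number of neurons in a safe monitor with real weights that obey the same decay condition (Prop~\ref{prop:width}). It implies that the optimal dimension of $\ell_1$ subspace embeddings is $\Theta(d/\epsilon^2)$ for $d^{-O(1)}\le\epsilon\le1$ (Prop~\ref{prop:l1}).
\end{enumerate}

\paragraph{Related Work}
Networks that are guaranteed to overestimate a target are constructed in~\cite{zhang} and, for monotone targets, in~\cite{gauffriau}. Approximation by sampling neurons is classical~\cite{barron,bach}, and sharp entropy rates in fixed dimension are given in~\cite{siegel}. Our upper bound adapts the multiscale sampling method for convex hulls~\cite{ckp,siegel} so as to track $d$ and $\delta$ without logarithmic losses. The main contribution is the lower bound.

Ingber, Courtade and Weissman~\cite{ingber} found the exact rate for answering Euclidean similarity queries without false negatives. On the sphere this is essentially our problem for one neuron and $\delta=0$. Their converse applies isoperimetry to the stored vector. Our lower bound shows that the costs of $N$ neurons add up, although only their sum is monitored and $N$ may be far larger than $d$.

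The closest lower bounds concern sketches of $x\mapsto\|Ax\|_1$. Li, Wang and Woodruff~\cite{lww} conjectured that relative error $\epsilon$ at all $x$ requires $d^2/\epsilon^2$ bits up to logarithms. Li~\cite{li} recently proved this, with a loss of $\log^{C}(1/\epsilon)$, and deduced that $\ell_1$ subspace embeddings need $\Omega(d/(\epsilon^2\log^{C}(1/\epsilon)))$ dimensions. Reis and Rothvoss~\cite{reis} proved that $O(d/\epsilon^2)$ dimensions suffice. Like~\cite{lww,li}, we use the high-degree part of the activation, and like~\cite{li} we extract one vector per neuron from its derivative. The proof in~\cite{li} decodes a designed matrix from accurate answers at chosen queries. A monitor gives no such answers, since it may be wrong on most inputs, so we use a smoothing and concentration argument instead. The results of~\cite{li} also cover other $\ell_p$ norms and exponentially small $\epsilon$, which ours do not.

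\section{Safe Monitoring with a Memory Budget}
This section specifies the targets, the monitors and the three quantities that are traded against memory.

\subsection{Problem Formulation}
Let $\Omega$ be the unit sphere of $\R^d$, with uniform probability measure $\mu$. We write $|y|$ for the Euclidean norm and $\overline y=y/|y|$. Let $\rho(r)=\max\{r,0\}$. A neuron with parameter $\omega\in\R^{d+1}$ is the function $\phi_\omega(x)=\rho(\ip{\omega}{(x,1)})$.

\begin{assumption}\label{ass}
For a given $\alpha\ge1$, the target has a representation
\[
f=a_0+\sum_{i\ge1}a_i\phi_{\omega_i},\qquad |a_0|\le1,\quad|\omega_i|\le1,\quad\sum_{i\ge j}|a_i|\le j^{1-\alpha}\ \text{ for all }j\ge1.
\]
\end{assumption}

We denote this class by $\F_\alpha$. The class $\F_1$ only restricts the path norm $\sum_{i\ge1}|a_i|$ to be at most one. For $\alpha>1$, the class $\F_\alpha\subset\F_1$ allows the power-law decay $|a_i|\le\frac{\alpha-1}{\alpha}i^{-\alpha}$.

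A \emph{monitor} is any measurable $u:\Omega\to\R$. It raises an alarm where $u>0$ and is silent elsewhere. A device with $b$ bits is a family $\mathcal U$ of at most $2^b$ monitors. The family is fixed first, and its member is chosen with full knowledge of $f$. There is no restriction on architecture or running time.

\subsection{Performance Metrics}
\begin{enumerate}
\item \textbf{False Negative Rate.} $\mu_{\mathrm{FN},\epsilon}=\mu\{f>\epsilon,\ u\le0\}$.
\item \textbf{False Positive Rate.} $\mu_{\mathrm{FP},\epsilon}=\mu\{f<-\epsilon,\ u>0\}$.
\item \textbf{Optimal Margin.} $\epsilon^*_\alpha(b,\delta,\beta)$ is the infimum of those $\epsilon>0$ for which some $b$-bit family contains, for every $f\in\F_\alpha$, a monitor with $\mu_{\mathrm{FN},\epsilon}\le\delta$ and $\mu_{\mathrm{FP},\epsilon}\le\beta$.
\end{enumerate}
The rates in~\cite{zhang} put a margin on $u$ as well. We omit it, because $u\equiv0$ would otherwise make no errors. The two conventions agree when $u$ takes values $\pm1$ and $\epsilon<1$.

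Given $\delta\in[0,1/e]$, we write
\[
L=\min\{d,\log(1/\delta)\},
\]
so that $L=d$ when $\delta=0$. Unnumbered constants $c,C>0$ may change from line to line. We use the standard facts about subgaussian variables in~\cite{vershynin}. \emph{Gaussian concentration} refers to the bound $\Prob(h(Y)\ge\E h(Y)+r)\le e^{-r^2/(2\Lambda^2)}$ for a $\Lambda$-Lipschitz function $h$ of a standard Gaussian vector $Y$. The standard normal distribution function is $\Phi$.

\section{Theoretical Analysis}
We first construct monitors, then show that smaller ones must raise alarms almost everywhere, and finally combine the two bounds.

\subsection{Approximation Error}
The construction splits each neuron into increments of increasing precision and samples the increments.

\begin{proposition}\label{prop:compress}
Let $0<\gamma,\lambda\le1$, $n\ge1$ and $0\le\delta\le1/e$. There is a family of at most $2^{C_\gamma n(d+\log(1/\lambda))}$ networks, each with at most $C_\gamma n$ neurons, with the following property. If $f\in\F_1$ has coefficients satisfying
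\begin{equation}\label{eq:profile}
\sum_{i\ge1}\min\Big\{1,\frac{|a_i|}{2^\ell\lambda}\Big\}\le n2^{-\gamma\ell}\qquad\text{for }\ell=0,1,2,\dots,
\end{equation}
then some member $\tilde f$ satisfies $|f-\tilde f|\le C_\gamma\lambda\sqrt{nL/d}$ outside a set of measure at most $\delta$. If $L=d$, the inequality holds everywhere on $\Omega$.
\end{proposition}

\begin{proof}
If $L=d$, let $\|h\|_*=\sup_\Omega|h|$. Otherwise let $\|h\|_*=\E\max_{j\le\lceil1/\delta\rceil}|h(x_j)|$, with independent $x_j\sim\mu$. In the second case $\mu\{|h|>2\|h\|_*\}\le\delta$, since a larger set would be hit with probability at least $1-1/e$, contrary to Markov's inequality. It thus suffices to bound $\|f-\tilde f\|_*$.

\emph{Construction.} Put $D=d+1$. Random rounding of a number to a grid means choosing one of its two neighbours so as to preserve the mean. All roundings below are independent. For $\ell\ge0$, obtain $\omega_{i\ell}$ by randomly rounding each coordinate of $\omega_i$ to $2^{-\ell}D^{-1/2}\mathbb Z$. Then $|\omega_{i\ell}-\omega_i|\le2^{-\ell}$ and $|\omega_{i\ell}|\le2$. Define
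\[
\Delta_{i0}=\phi_{\omega_{i0}}-\phi_{\omega_{i0}}(0),\qquad\Delta_{i\ell}=\phi_{\omega_{i\ell}}-\phi_{\omega_{i,\ell-1}}\quad(\ell\ge1).
\]
We have $f=a_0'+\sum_{i,\ell}a_i\Delta_{i\ell}$, with uniform and absolute convergence and $|a_0'|\le3$. Let $\hat a_{i\ell}$ be a random rounding of $a_i$ to $2^\ell\lambda\mathbb Z$, and let $\hat a_0$ be a multiple of $\lambda/\sqrt d$ nearest to $a_0'$. Set
\[
\tilde f=\hat a_0+\sum_{i,\ell}\hat a_{i\ell}\Delta_{i\ell}.
\]

\emph{Size.} The probability that $\hat a_{i\ell}\ne0$ is the $i$-th summand in~\eqref{eq:profile}. Hence $T=1+\sum_{i,\ell}(\ell+1)1_{\{\hat a_{i\ell}\ne0\}}$ has mean at most $C_\gamma n$. By comparing volumes, the level-$\ell$ grid has at most $(C2^\ell)^D$ points of norm at most $2$. A nonzero term is specified by its level, at most two grid points, and an integer of absolute value at most $1+1/\lambda$. So $\tilde f$ has at most $2T$ neurons and a description of $CT(d+\log(1/\lambda))$ bits.

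\emph{Error.} We claim that for every fixed set $I$ of $m$ indices and independent uniform signs $\xi_i$,
\begin{equation}\label{eq:level}
\E\Big\|\sum_{i\in I}\xi_i\Delta_{i\ell}\Big\|_*\le C2^{-\ell}\sqrt{mL/d}.
\end{equation}
Assume this for now, and let $\hat a'_{i\ell}$ be independent copies of $\hat a_{i\ell}$. The differences $\hat a_{i\ell}-\hat a'_{i\ell}$ are symmetric, take values in $\{0,\pm2^\ell\lambda\}$, and are independent of the functions $\Delta_{i\ell}$. At level $\ell$, the expected number of nonzero differences is at most $2n2^{-\gamma\ell}$. Jensen's inequality and~\eqref{eq:level} give
\[
\E\Big\|\sum_i(\hat a_{i\ell}-a_i)\Delta_{i\ell}\Big\|_*\le\E\Big\|\sum_i(\hat a_{i\ell}-\hat a'_{i\ell})\Delta_{i\ell}\Big\|_*\le C\lambda2^{-\gamma\ell/2}\sqrt{nL/d}.
\]
Summing over $\ell$ yields $\E\|f-\tilde f\|_*\le C_\gamma\lambda\sqrt{nL/d}$. In some outcome both this error and $T$ are at most three times their means. The required family consists of all networks of the above form with $T\le3C_\gamma n$.

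It remains to prove~\eqref{eq:level}. For $\ell=0$, the term $\Delta_{i0}(x)$ is a $1$-Lipschitz function, vanishing at zero, of $\ip{y_i}{x}$ for some $|y_i|\le2$. The contraction inequality~\cite[Theorem 4.12]{lt} bounds the left side by $2\E\|\ip{\sum_i\xi_iy_i}{\cdot}\|_*$. This suffices because $\|\ip{y}{\cdot}\|_*\le C|y|\sqrt{L/d}$.

For $\ell\ge1$, let $M$ be the matrix with rows $z_i=\omega_{i\ell}-\omega_{i,\ell-1}$, $i\in I$. Its entries are independent, centered and bounded by $3\cdot2^{-\ell}D^{-1/2}$. Also $|\Delta_{i\ell}(x)|\le|\ip{z_i}{(x,1)}|$. For fixed $x$, the sum in~\eqref{eq:level} therefore has subgaussian norm at most $C2^{-\ell}\sqrt{m/d}$. Taking the maximum over $\lceil1/\delta\rceil$ points settles the case $L<d$.

Let $L=d$. The operator norm satisfies $\E\|M\|\le C2^{-\ell}(1+\sqrt{m/D})$. If $m\le D$, we conclude from $\sum_i|\Delta_{i\ell}(x)|\le\sqrt{2m}\|M\|$. If $m>D$, write
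\begin{equation}\label{eq:integral}
\sum_{i\in I}\xi_i\Delta_{i\ell}(x)=\int_0^1\Big\langle\sum_{i\in I_{r,x}}\xi_iz_i,\,(x,1)\Big\rangle\,dr,\qquad I_{r,x}=\{i\in I:\ip{\omega_{i,\ell-1}+rz_i}{(x,1)}>0\}.
\end{equation}
Fix $r$ and the roundings. The sets $I_{r,x}$, $x\in\Omega$, form a class of VC dimension at most $D$. Its covering numbers at scale $\varepsilon<1$ are thus at most $(2/\varepsilon)^{CD}$ in $L^2$ of any probability measure~\cite[Section 8.3]{vershynin}. For a unit vector $y$, put $T_y=\sup_x|\sum_{i\in I_{r,x}}\xi_i\ip{z_i}{y}|$. Dudley's inequality, with weights proportional to $\ip{z_i}{y}^2$, gives $\E_\xi T_y\le C\sqrt D|My|$. By the bounded differences inequality, $T_y-\E_\xi T_y$ has subgaussian norm at most $C|My|$. Maximizing over a $1/2$-net of at most $5^D$ unit vectors gives
\[
\E_\xi\sup_x\Big|\sum_{i\in I_{r,x}}\xi_iz_i\Big|\le C\sqrt D\|M\|.
\]
The right side has mean at most $C2^{-\ell}\sqrt m$, and~\eqref{eq:integral} yields~\eqref{eq:level}.
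\end{proof}

\noindent\textbf{Remark}: Let $L=d$ and let $t$ be the error bound above. Then $u=\tilde f+2t$ satisfies $t\le u-f\le3t$. With $s=4t$ and the sigmoid $\sigma$, the function $v=\sigma^{-1}((u-f)/s)$ is continuous and $f=u-s\sigma(v)$. So the monitor fits the decomposition of~\cite{zhang}.

\subsection{False Positive Rate}
The lower bound uses two known facts about Gaussian measure, which we prove in the form needed. For a measurable $S\subset\Omega$ with $\mu(S)>0$ and a standard Gaussian $Y\in\R^d$, define
\[
h_S(\zeta)=\Prob\big(\overline{\zeta+Y}\in S\big),\qquad\Psi_S(\zeta)=\sqrt{2\log(1/h_S(\zeta))}.
\]
The function $\Psi_S$ acts as a distance to the cone over $S$ that ignores tiny pieces of $S$. Its Lipschitz property goes back to Hino~\cite{hino}, and a variant underlies randomized smoothing~\cite{salman}.

\begin{lemma}\label{lem:smooth}
The function $\Psi_S$ is $1$-Lipschitz. If $\zeta\sim\mathcal N(0,r^2I_d)$ with $r\ge1$, then $\E h_S(\zeta)=\mu(S)$ and $\E\Psi_S(\zeta)\le r\sqrt{8\log(2/\mu(S))}$.
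\end{lemma}

\begin{proof}
We may assume $\mu(S)<1$, so that $h_S$ is smooth with values in $(0,1)$. The vector $y=\nabla\log h_S(\zeta)$ equals $\E[Y\mid\overline{\zeta+Y}\in S]$. Jensen's inequality gives $e^{|y|^2}\le\E e^{\ip{y}{Y}}/h_S(\zeta)=e^{|y|^2/2}/h_S(\zeta)$. Hence $|y|\le\Psi_S(\zeta)$ and $|\nabla\Psi_S|=|y|/\Psi_S\le1$.

The identity holds by rotation invariance. With $m=\E\Psi_S(\zeta)$, Gaussian concentration then gives
\[
\mu(S)\le e^{-m^2/8}+\Prob(\Psi_S(\zeta)\le m/2)\le2e^{-m^2/(8r^2)}.\qedhere
\]
\end{proof}

The second fact is the dual form of the lower bound for $L^1$ approximation of a step by polynomials; see~\cite{dkpz}.

\begin{lemma}\label{lem:sign}
Let $g$ be standard normal and $k\ge1$ an integer. There is a measurable $\chi:\R\to\{-1,1\}$ such that $\E\chi(g)p(g)=0$ for all polynomials $p$ of degree less than $k$, and $\E\chi(g)1_{\{g>0\}}\ge1/(40\sqrt k)$.
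\end{lemma}

\begin{proof}
Norms are taken under the law of $g$. Put $\nu=10\sqrt k$. The $j$-th orthonormal Hermite coefficient of $e^{\mathrm i\nu g}$ has squared modulus $e^{-\nu^2}\nu^{2j}/j!$. The sum of these over $j<k$ is at most $2^ke^{-\nu^2/2}$. For $\deg p<k$, the hypercontractive bound $\|p\|_4\le3^{k/2}\|p\|_2$ and H\"older's inequality give $\|p\|_2\le3^k\|p\|_1$. Thus $|\E p(g)\sin(\nu g)|\le e^{-20k}\|p\|_1$. On the other hand,
\[
\E1_{\{g>0\}}\sin(\nu g)=\frac1{\sqrt{2\pi}}\int_0^\nu e^{(r^2-\nu^2)/2}\,dr\ge\frac1{\sqrt{2\pi}}\int_0^\nu e^{-\nu(\nu-r)}\,dr\ge\frac1{3\nu}.
\]
The equality holds because both sides, as functions of $\nu$, solve $y'=(2\pi)^{-1/2}-\nu y$ with $y(0)=0$.

If $\|p\|_1\le1$, we obtain $\|1_{\{g>0\}}-p\|_1\ge1/(30\sqrt k)-e^{-20k}\ge1/(40\sqrt k)$. If $\|p\|_1>1$, this distance is at least $1/2$. The Hahn--Banach theorem gives the required $\chi$ with values in $[-1,1]$. Only finitely many integrals are involved and the measure has no atoms, so Lyapunov's convexity theorem lets us take values in $\{-1,1\}$.
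\end{proof}

Let $W$ be an $N\times d$ matrix of independent standard normal entries, with rows $w_i$. Our hard instance is the random network
\[
F_W(x)=R(Wx),\qquad R(y)=\frac1{\sqrt N}\sum_{i=1}^N\Big(\rho(y_i)-\frac1{\sqrt{2\pi}}\Big).
\]
The function $R$ is $1$-Lipschitz and has Gaussian mean zero. Hence, for $r\ge0$,
\begin{equation}\label{eq:rare}
\E\,\mu\{F_W\ge r\}\le e^{-r^2/2}.
\end{equation}
In the next statement, $S$ plays the role of the set on which a monitor is silent.

\begin{proposition}\label{prop:random}
There are absolute constants $c_0,c_1,C_0>0$ with the following property. Let $K\ge1$, $1\le N\le d^K$ and $C_0K^4\le L\le d$, and put $\theta=c_0K^{-3/2}\sqrt L$. Fix a family $\mathcal S$ of at most $\exp(c_1K^{-3}Nd)$ measurable subsets of $\Omega$. With probability at least $0.99$ over $W$, every $S\in\mathcal S$ satisfies
\[
\mu(S\cap\{F_W>\theta\})\le e^{-L}\quad\Longrightarrow\quad\mu(S)\le\exp(-c_1K^{-4}L).
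\]
\end{proposition}

\begin{proof}
The idea is to push a random input in a direction, built from the weights, along which $F_W$ increases. The pushed input is far from any safe silent set, as measured by $\Psi_S$. For a fixed large set $S$, however, the average of this distance is small except with probability exponentially small in $Nd$.

Decreasing $K$ strengthens the statement, so assume $K=\max\{1,\log_dN\}$. Then $N/K\ge\min\{N,d\}$. Set
\[
\eta=\frac1{500\sqrt K},\qquad\tau=\frac14\sqrt{L/d},\qquad\theta=\frac{\eta^3\sqrt L}{400},\qquad N_0=10^9.
\]
This fixes $c_0$. We will take $c_1$ small and then $C_0$ large, which makes $d$, $L$ and $\theta$ as large as needed.

Let $H,\Gamma\in\R^{N\times d}$ and $Z,Y\in\R^d$ be independent and standard Gaussian. Realize $W$ as $\sqrt{1-\eta^2}\,H+\eta\Gamma$. For a function $\chi:\R\to\{-1,1\}$ chosen in Step 1, define
\[
A=H\overline Z,\qquad\psi=N^{-1/2}(\chi(A_i))_{i\le N},\qquad G=\Gamma^\top\psi,\qquad\zeta=Z/\eta+\tau G,\qquad X=\overline{\zeta+Y}.
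\]
The unit vector $\psi$ depends only on $(H,Z)$. So $G$ is standard Gaussian and independent of $(H,Z,Y)$. Let $\mathcal E$ be the event that
\begin{equation}\label{eq:event}
\frac1N\sum_{i=1}^N\chi(A_i)\Phi(A_i/r)\ge\eta\qquad\text{for all }0<r\le5\eta.
\end{equation}
A subscript on $\Prob$ or $\E$ names the variable that is integrated, the others being fixed.

\medskip\noindent\emph{Step 1: choice of directions.} We choose $\chi$ so that, with probability at least $0.997$ over $H$,
\begin{equation}\label{eq:goodH}
\Prob_Z(\mathcal E)\ge\tfrac12\qquad\text{and}\qquad\E_Z\psi\psi^\top\preceq\frac{N_0}{N}I_N.
\end{equation}
If $N\le N_0$, take $\chi\equiv1$. The matrix bound is immediate. By the symmetry $Z\mapsto-Z$, at least half of the $A_i$ are nonnegative with $\Prob_Z$-probability at least $1/2$. The average in~\eqref{eq:event} is then at least $1/4$.

If $N>N_0$, take $\chi$ from Lemma~\ref{lem:sign} with $k=\lceil4K\rceil+2\le7K$. Then $\E\chi(g)1_{\{g>0\}}\ge4\eta$. For all $0<r\le5\eta$,
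\[
\chi(A_i)\Phi(A_i/r)\ge\chi(A_i)1_{\{A_i>0\}}-\Phi\big(-|A_i|/(5\eta)\big).
\]
The $A_i$ are independent standard normals, and $\E\Phi(-|g|/r)\le r/\pi$. So the right sides are independent, bounded by $2$ in absolute value, and have mean at least $2\eta$. Chebyshev's inequality gives $\Prob(\mathcal E^c)\le4/(N\eta^2)=10^6K/N\le10^{-3}$. The first part of~\eqref{eq:goodH} thus fails with probability at most $0.002$.

The matrix $Q=N\E_Z\psi\psi^\top$ has unit diagonal. Let $z,z'\sim\mu$ be independent. The Hermite expansion of $\chi$ starts at degree $k$ or later, so for $i\ne j$,
\[
\E Q_{ij}^2=\E_{z,z'}\big(\E_Y\chi(\ip{Y}{z})\chi(\ip{Y}{z'})\big)^2\le\E\ip{z}{z'}^{2k}\le(2k/d)^k\le d^{-k/2}.
\]
Hence $\E\|Q-I_N\|_F^2\le d^{2K-k/2}\le1/d$, and $Q\preceq2I_N$ except with probability $1/d$. This proves the claim.

\medskip\noindent\emph{Step 2: the pushed input is adverse.} We show that
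\begin{equation}\label{eq:planted}
\Prob\big(\mathcal E\cap\{F_W(X)\le\theta\}\big)\le Ce^{-\theta^2/2}.
\end{equation}
Let $\mathcal T$ be the event that
\[
\tfrac12\sqrt d\le|Z|\le2\sqrt d,\qquad|G|\ge\tfrac12\sqrt d,\qquad|\tau G+Y|\le2\sqrt d,\qquad\ip{G}{Z/\eta+Y}\ge-\tfrac12\tau|G|^2.
\]
Given $G$, the last inner product is centered normal with variance at most $2|G|^2/\eta^2$. Together with the usual tail bounds for Gaussian norms, this gives
\[
\Prob(\mathcal T^c)\le4e^{-d/4}+e^{-\eta^2L/1024}\le5e^{-\theta^2/2}.
\]
Put $q=\eta\ip{G}{X}$ and $\kappa=\sqrt{1-\eta^2}\,\ip{\overline Z}{X}$. On $\mathcal T$ we have $\ip{G}{\zeta+Y}\ge\tau d/8$ and $|\zeta+Y|\le3\sqrt d/\eta$. Moreover, the angle between $Z$ and $X$ is acute with sine at most $4\eta$, so $\eta^2\le1-\kappa^2\le17\eta^2$. Therefore, on $\mathcal T$,
\begin{equation}\label{eq:geometry}
q\ge\eta^2\sqrt L/96,\qquad0<\sqrt{1-\kappa^2}/\kappa\le5\eta.
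\end{equation}

Next we separate $W$ from $X$ by resampling $G$. Take a fresh standard Gaussian $G_0\in\R^d$ and put
\[
\Gamma_0=(I_N-\psi\psi^\top)\Gamma+\psi G_0^\top,\qquad W_0=\sqrt{1-\eta^2}\,H+\eta\Gamma_0.
\]
Given $(H,Z,Y)$, the matrix $\Gamma_0$ is standard Gaussian and independent of $G$. Hence $H,\Gamma_0,Z,G,Y$ are independent. In particular $W_0X$ is a standard Gaussian vector. Also, $\ip{G_0}{X}$ is standard normal. Since $WX=W_0X+q\psi-\eta\ip{G_0}{X}\psi$,
\begin{equation}\label{eq:split}
F_W(X)\ge R(W_0X)+\Delta-\eta|\ip{G_0}{X}|,\qquad\Delta=R(W_0X+q\psi)-R(W_0X).
\end{equation}

Condition on $(Z,G,Y,A)$, which determines $X,q,\kappa,\psi,\mathcal E$ and $\mathcal T$. Then $W_0X=\kappa A+\sqrt{1-\kappa^2}\,A'$, where $A'$ is conditionally standard Gaussian. The slopes of $\rho$ lie in $[0,1]$, so $\Delta$ is a $1$-Lipschitz function of $A'$. By convexity of $\rho$,
\[
\Delta\ge\frac qN\sum_{i=1}^N\chi(A_i)1_{\{(W_0X)_i>0\}}.
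\]
On $\mathcal E\cap\mathcal T$, it follows from~\eqref{eq:event} and~\eqref{eq:geometry} that the conditional mean $\Delta_*$ of $\Delta$ satisfies
\[
\Delta_*\ge\frac qN\sum_{i=1}^N\chi(A_i)\Phi\Big(\frac{\kappa A_i}{\sqrt{1-\kappa^2}}\Big)\ge q\eta>4\theta.
\]
Each of $R(W_0X)$, $\Delta-\Delta_*$ and $-\eta|\ip{G_0}{X}|$ is below $-\theta$ with probability at most $2e^{-\theta^2/2}$. With~\eqref{eq:split}, this proves~\eqref{eq:planted}.

Write $p=\Prob_Y(F_W(X)\le\theta)$, a function of $(H,\Gamma,Z)$. With probability at least $0.997$ over $(H,\Gamma)$,
\begin{equation}\label{eq:goodpair}
\Prob_Z\big(\mathcal E\cap\{p>\tfrac12e^{-\theta^2/8}\}\big)+\Prob_Z\big(|G|>2\sqrt d\big)\le\tfrac18.
\end{equation}
Indeed, by~\eqref{eq:planted} the left side has mean at most $Ce^{-3\theta^2/8}+e^{-d/2}$, and Markov's inequality applies.

\medskip\noindent\emph{Step 3: large sets are close to the pushed input.} Call $S$ \emph{large} if $\mu(S)>\exp(-c_1K^{-4}L)$. Fix $H$ satisfying~\eqref{eq:goodH}, and for large $S$ define $J_S(\Gamma)=\E_Z\Psi_S(\zeta)$. Given $H$, the vector $\zeta$ has law $\mathcal N(0,(\eta^{-2}+\tau^2)I_d)$. Lemma~\ref{lem:smooth} gives
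\[
\E_\Gamma J_S\le\frac2\eta\sqrt{8(\log2+c_1K^{-4}L)}\le\frac\theta{16}.
\]
The last step holds for small $c_1$ and large $C_0$, because $\eta^2\theta^2$ is an absolute constant times $K^{-4}L$. By Lemma~\ref{lem:smooth} and~\eqref{eq:goodH},
\[
|J_S(\Gamma)-J_S(\Gamma')|\le\tau\big(\E_Z|(\Gamma-\Gamma')^\top\psi|^2\big)^{1/2}\le\tau\sqrt{N_0/N}\,\|\Gamma-\Gamma'\|_F.
\]
Gaussian concentration therefore gives, for small $c_1$,
\[
\Prob_\Gamma(J_S\ge\theta/8)\le\exp\Big(-\frac{\theta^2N}{512N_0\tau^2}\Big)\le\exp(-2c_1K^{-3}Nd).
\]
By a union bound, except with probability $e^{-c_1C_0}\le0.003$,
\begin{equation}\label{eq:close}
J_S<\theta/8\qquad\text{for every large }S\in\mathcal S.
\end{equation}

\medskip\noindent\emph{Step 4: safe sets are far from the pushed input.} With probability at least $0.99$, all of~\eqref{eq:goodH}, \eqref{eq:goodpair} and~\eqref{eq:close} hold. Fix such a pair $(H,\Gamma)$. Suppose that $S\in\mathcal S$ is large and that $B=S\cap\{F_W>\theta\}$ has measure at most $e^{-L}$. If $\mu(B)=0$, read $h_B=0$ and $\Psi_B=\infty$ below.

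Since $\E_Zh_B(Z/\eta)=\mu(B)$, Markov's inequality gives $\Prob_Z(\Psi_B(Z/\eta)<\sqrt L)\le e^{-L/2}$. Thus, with $\Prob_Z$-probability at least $\frac12-\frac18-e^{-L/2}\ge\frac14$, we have
\[
p\le\tfrac12e^{-\theta^2/8},\qquad|G|\le2\sqrt d,\qquad\Psi_B(Z/\eta)\ge\sqrt L.
\]
For such $Z$, the Lipschitz property gives $\Psi_B(\zeta)\ge\sqrt L-2\tau\sqrt d=\sqrt L/2$. As $S\subset\{F_W\le\theta\}\cup B$,
\[
h_S(\zeta)\le p+h_B(\zeta)\le\tfrac12e^{-\theta^2/8}+e^{-L/8}\le e^{-\theta^2/8}.
\]
This says that $\Psi_S(\zeta)\ge\theta/2$. Since $\Psi_S\ge0$ everywhere, $J_S\ge\theta/8$, contradicting~\eqref{eq:close}.
\end{proof}

\noindent\textbf{Remark}: Fix $K$ and take $L=d$. By~\eqref{eq:rare}, the event $F_W>\theta$ is typically exponentially rare, so a device that never raises an alarm is almost always right. Yet a device with $cNd$ bits that never misses this event must call the server on all but an $e^{-cd}$ fraction of inputs. The network itself has only $Nd$ hidden weights.

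\subsection{False Negative Rate}
We can now determine what is gained by tolerating some false negatives. To place the random network in $\F_\alpha$, put
\begin{equation}\label{eq:scaled}
f_W=\frac{N^{1/2-\alpha}}{2\sqrt d}F_W,\qquad\epsilon_0=\frac{N^{1/2-\alpha}}{2\sqrt d}\,\theta.
\end{equation}
The network $f_W$ has $N$ neurons, with parameters $(w_i/(2\sqrt d),0)$ and coefficients $N^{-\alpha}$. With probability at least $1-Ne^{-d/2}$, all rows satisfy $|w_i|\le2\sqrt d$. In that case $f_W-r\in\F_\alpha$ for every $r\in[0,\epsilon_0]$.

\begin{proposition}\label{prop:tradeoff}
Fix $\alpha,K\ge1$. There are $c,C>0$, depending only on $\alpha$ and $K$, such that the following holds. If $1\le n\le d^K$, $L=\min\{d,\log(1/\delta)\}\ge C$ and $0\le\delta\le\beta\le1-e^{-cL}$, then
\[
c\,n^{1/2-\alpha}\sqrt{L/d}\ \le\ \epsilon^*_\alpha(nd,\delta,\beta)\ \le\ C\,n^{1/2-\alpha}\sqrt{L/d}.
\]
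The upper bound is attained by networks with at most $n$ neurons. For $\delta=0$ they satisfy $f\le u\le f+Cn^{1/2-\alpha}$ everywhere.
\end{proposition}

\begin{proof}
\emph{Upper bound.} Let $f\in\F_\alpha$ and $r>0$. With $j=\lceil r^{-1/\alpha}\rceil$,
\begin{equation}\label{eq:tail}
\sum_{i\ge1}\min\{1,|a_i|/r\}\le j-1+j^{1-\alpha}/r\le2r^{-1/\alpha}.
\end{equation}
Put $m=n/C'$ for a large constant $C'$ depending on $\alpha$, and suppose first that $m\ge1$. Then~\eqref{eq:profile} holds with $\lambda=m^{-\alpha}$, $\gamma=1/\alpha$ and $2m$ in place of $n$. Also $\log(1/\lambda)\le d$, since $d\ge L\ge C$. Prop~\ref{prop:compress} gives a network $\tilde f$ with at most $n$ neurons and $nd$ bits. Its error is at most $t=Cn^{1/2-\alpha}\sqrt{L/d}$ outside a set of measure $\delta$, and everywhere if $L=d$.

If $m<1$, the same bound holds when $\tilde f$ is the mean of $f$ rounded to a multiple of $d^{-1/2}$. This takes $O(\log d)$ bits. The bound follows from concentration on the sphere, as $f$ is $1$-Lipschitz.

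In both cases take $u=\tilde f+t$. Then $f\le u\le f+2t$ outside the exceptional set, so both rates are at most $\delta$ at margin $2t$.

\emph{Lower bound.} Let $\mathcal U$ have at most $2^{nd}$ members. Put $N=\lceil(K+1)^3n/c_1\rceil$, which is at most $d^{K+1}$ for large $d$. Apply Prop~\ref{prop:random}, with $K+1$ in place of $K$, to the sets $\{u\le0\}$ for $u\in\mathcal U$. By~\eqref{eq:rare}, we can fix a matrix $W$ for which its conclusion holds, all $|w_i|\le2\sqrt d$, and $\mu\{F_W\ge\theta/3\}\le100e^{-\theta^2/18}$.

Take $f=f_W-2\epsilon_0/3\in\F_\alpha$ and $\epsilon=\epsilon_0/3$. Then $f>\epsilon$ means $F_W>\theta$, and $f<-\epsilon$ means $F_W<\theta/3$. Since $\delta\le e^{-L}$, every $u\in\mathcal U$ with $\mu_{\mathrm{FN},\epsilon}\le\delta$ has
\[
\mu_{\mathrm{FP},\epsilon}\ge1-e^{-c_1(K+1)^{-4}L}-100e^{-\theta^2/18}>1-e^{-cL}\ge\beta.
\]
Reducing the margin cannot reduce either rate. Hence $\epsilon^*_\alpha\ge\epsilon_0/3\ge cn^{1/2-\alpha}\sqrt{L/d}$.
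\end{proof}

\noindent\textbf{Remark}: Some relation between $n$ and $d$ is necessary, because in fixed dimension these networks can be compressed at faster rates~\cite{bach,siegel}. We have not optimized the constants, and the results concern orders of growth.

\subsection{Summary and Practical Implications}
Within its stated range, Prop~\ref{prop:tradeoff} has the following consequences.

\medskip\noindent\textbf{Bounded Path Norm}: For $\alpha=1$, a budget of $b$ bits gives a margin of order $\sqrt{L/b}$. At a fixed margin, memory grows in proportion to $\log(1/\delta)$ until $\delta=e^{-d}$. Complete safety thus costs a factor of order $d$ more than a small constant false negative rate.

\medskip\noindent\textbf{Power-law Decay}: The worst-case truncation offset $t(n)$ on $\F_\alpha$ has order $n^{1-\alpha}$. It is attained by $2n$ copies of $\rho(x_1)$ with coefficients $(2n)^{-\alpha}$. With $n$ neurons, $nd$ bits and no false negatives, the gap $u-f$ can be reduced to order $n^{1/2-\alpha}$. No architecture with that memory achieves a margin of smaller order.

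\medskip\noindent\textbf{Communication}: Extra calls to the server do not compensate for missing memory. Raising the permitted false positive rate from $\delta$ to $1-e^{-cL}$ improves the margin by at most a constant factor.

\section{Monitors with Real Weights}
In~\cite{zhang} the size of a monitor is its number of features. Prop~\ref{prop:compress}, applied to the monitor itself, transfers our lower bound to this measure without a logarithmic loss.

\begin{proposition}\label{prop:width}
Fix $\alpha,K,\Lambda\ge1$. There are $c,C>0$ such that, for $d\ge C$ and $C\le N\le d^K$, the network $f_W$ in~\eqref{eq:scaled} has the following property with probability at least $0.9$. If $u\ge f_W$ on $\Omega$, and $u/\Lambda$ has a representation as in Assumption~\ref{ass} with at most $cN$ neurons, then
\[
\int_\Omega(u-f_W)\,d\mu\ge cN^{1/2-\alpha}.
\]
\end{proposition}

\begin{proof}
Take $L=d$, so that $\epsilon_0=\frac12c_0K^{-3/2}N^{1/2-\alpha}$. Let $\lambda=N^{-\alpha}$. For $u/\Lambda$, the bound~\eqref{eq:tail} shows that the left side of~\eqref{eq:profile} is at most
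\[
\min\{cN,\,2N2^{-\ell/\alpha}\}\le\sqrt{2c}\,N\,2^{-\ell/(2\alpha)}.
\]
Apply Prop~\ref{prop:compress} with $n=\sqrt{2c}\,N$ and $\gamma=1/(2\alpha)$. For small $c$ and large $C$, we obtain a family of at most $\exp(c_1K^{-3}Nd)$ functions, independent of $W$, such that every admissible $u$ is uniformly within $\epsilon_0/4$ of a member $\tilde u$.

Now apply Prop~\ref{prop:random} to the sets $S=\{\tilde u\le3\epsilon_0/4\}$. If $u\ge f_W$, then $f_W\le\epsilon_0$ on the corresponding set $S$, that is, $F_W\le\theta$ there. Hence $\mu(S)\le1/4$. Outside $S$ we have $u>\epsilon_0/2$. By~\eqref{eq:rare}, with probability at least $0.99$ we also have $\mu\{f_W\ge\epsilon_0/4\}\le1/4$. So the nonnegative function $u-f_W$ exceeds $\epsilon_0/4$ on at least half of $\Omega$.
\end{proof}

An $\ell_1$ embedding is a safe monitor of a special kind. Let $N_1(d,\epsilon)$ be the least $m$ such that, for every matrix $A$ with $d$ columns, some $B\in\R^{m\times d}$ satisfies
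\begin{equation}\label{eq:embed}
\|Ax\|_1\le\|Bx\|_1\le(1+\epsilon)\|Ax\|_1\qquad\text{for all }x\in\R^d.
\end{equation}
Reis and Rothvoss~\cite[Theorem 3]{reis} proved that $N_1(d,\epsilon)\le Cd/\epsilon^2$ for $0<\epsilon\le1$.

\begin{proposition}\label{prop:l1}
For every $K\ge1$ there is $c_K>0$ such that $N_1(d,\epsilon)\ge c_Kd/\epsilon^2$ whenever $d^{-K}\le\epsilon\le1$. Hence $N_1(d,\epsilon)=\Theta_K(d/\epsilon^2)$ in this range.
\end{proposition}

\begin{proof}
Bounded $d$ is covered by decreasing $c_K$, so let $d$ be large. Let $c\le1$ be the constant of Prop~\ref{prop:width} for $\alpha=1$, $\Lambda=3$ and exponent $2K+1$. Put $N=\lfloor c^2d/\epsilon^2\rfloor$. Fix a matrix $W$ with the property in Prop~\ref{prop:width} and with all $|w_i|\le2\sqrt d$. Suppose that $B$, with rows $b_1,\dots,b_m$, satisfies~\eqref{eq:embed} for $A=W$. Integrating~\eqref{eq:embed} over $\Omega$ gives $\sum_j|b_j|\le2\sum_i|w_i|\le4N\sqrt d$.

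Using $\rho(r)=(|r|+r)/2$, define
\[
u(x)=f_W(x)+\frac{\|Bx\|_1-\|Wx\|_1}{4N\sqrt d}=\frac{\|Bx\|_1+\ip{\sum_iw_i}{x}}{4N\sqrt d}-\frac1{2\sqrt{2\pi d}}.
\]
This is a network with at most $2m+2$ neurons and path norm at most $3$, so $u/3\in\F_1$. Moreover $u\ge f_W$, and
\[
\int_\Omega(u-f_W)\,d\mu\le\frac{\epsilon}{4N\sqrt d}\sum_i\frac{|w_i|}{\sqrt d}\le\frac{\epsilon}{2\sqrt d}<\frac c{\sqrt N}.
\]
Prop~\ref{prop:width} forces $2m+2>cN$.
\end{proof}

\noindent\textbf{Remark}: The rows of $B$ are arbitrary and need not be rescaled rows of $A$. The range of Prop~\ref{prop:l1} includes every fixed $\epsilon\in(0,1]$ as $d\to\infty$, with an absolute constant.

\section{Conclusion}
For shallow ReLU targets on the high-dimensional sphere, polynomial memory budgets and small false negative rates, we have determined the optimal monitoring margin up to constant factors. Sampling and rounding attain it, and no other architecture with the same memory does better in the worst case. A typical Gaussian network cannot be monitored both safely and usefully with less than a constant number of bits per weight. We leave open the exact order for superpolynomial budgets and the corresponding question for deeper targets.

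\end{document}
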